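\documentclass{article}

\usepackage{parskip}
\usepackage[margin = 1.5in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\LDAS}{\mathtt{LDAS}}

\begin{document}
\title{Simpler Analysis of Shared Randomness in Greedy MAP Inference for Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy MAP inference for determinantal point processes (DPPs) repeatedly compares the log-determinants of similar matrices. Han, Kambadur, Park and Shin (2017) proved that when two stochastic Chebyshev estimates of log-determinants use the same random vectors, their difference has variance at most a constant times the squared Frobenius distance between the matrices. We give a short proof of this theorem from Rolle's theorem and orthogonality. It uses the signs of the derivatives of the logarithm, and needs no matrix recurrence, complex analysis, aliasing formula or infinite series. It also gives a stronger result: for $m$ random vectors and spectra in $[\delta,1-\delta]$, the constant is $2/(m\delta^2)$, which is the best one valid for all polynomial degrees.
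\end{abstract}

\section{Introduction}\label{sec:intro}

A determinantal point process (DPP) assigns to each set of items a probability proportional to a principal minor of a kernel matrix. Its most probable set (MAP) is usually sought greedily, and each greedy step compares many log-determinants. Han, Kambadur, Park and Shin \cite{han2017} accelerated these comparisons in two ways. They linearized the log-determinant, and they estimated it by the randomized log-determinant approximation scheme ($\LDAS$) of \cite{han2015}, with one set of random vectors for all competing matrices.

Each device comes with a theorem. Their Theorem 1, on linearization, is a direct application of the known analysis of greedy selection with errors. Their Theorem 2, on shared random vectors, is the main technical result and the subject of this paper. It bounds the variance of the difference between the estimates for $A$ and $B$ by a multiple of $\norm{A-B}_F^2$. Since $\LDAS$ replaces the logarithm by an interpolating polynomial, the difficulty is to obtain a multiple that does not depend on the degree.

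{\bf Contribution.}
The proof in \cite{han2017} treats the polynomial one Chebyshev term at a time. It solves a non-commutative recurrence to bound the perturbation of each term. It then writes each coefficient as an infinite aliasing sum, bounds the summands by analytic continuation to an ellipse, and sums the resulting series.

Our proof does not estimate the size of any coefficient. Their signs alone show that the polynomial is steepest at the endpoint $\delta$, and Rolle's theorem shows that it is no steeper there than the logarithm. It is therefore $1/\delta$-Lipschitz, and a one-line eigenvector identity transfers this to matrices. The resulting constant is smaller than that of \cite{han2017} for every $\delta$, by a factor of order $\delta^{-1}\log^2(1/\delta)$ as $\delta\to0$. So that both theorems of \cite{han2017} are covered, we also write out the standard proof of Theorem 1, for which we claim no novelty.

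{\bf Related work.}
The closest work is \cite{han2017}, which contains the only earlier proof of the variance bound that we know. We keep its first step, Hutchinson's variance formula \cite{hutchinson,avron}. Han, Avron and Shin \cite{han2018} later analyzed stochastic gradients of spectral sums, again using the matrix recurrence and the decay of Chebyshev coefficients. Estimating the trace of a small difference of matrices is also the basis of dynamic trace estimation \cite{dharangutte}.

Our tools are classical. Kittaneh \cite{kittaneh} showed that a Lipschitz function keeps its constant when applied to normal operators in the Hilbert--Schmidt norm; see also \cite[Section VII.5]{bhatia} and \cite{wihler}. We include the usual proof for symmetric matrices. It is also well known that the $k$-th coefficient of a Chebyshev series inherits the sign of the $k$-th derivative. We obtain the discrete version by subtracting an interpolant at the zeros of an orthogonal polynomial, a device familiar from the error analysis of Gauss quadrature. Background on interpolation and Chebyshev polynomials can be found in \cite{davis,mason}. What we add is the observation that these sign arguments suffice for the variance bound and give its optimal constant.

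{\bf Organization.}
Section \ref{sec:prelim} recalls interpolation and defines $\LDAS$. The two theorems are stated in Sections \ref{sec:greedy} and \ref{sec:sharing}, numbered as in \cite{han2017}, and proved in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

All matrices are real. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product of matrices and $\norm{\cdot}_F$ for the associated Frobenius norm. Throughout, $n\ge0$ is the polynomial degree, $m\ge1$ is the number of random vectors, and $0<\delta<1/2$, as the definition of $\LDAS$ requires.

\subsection{Polynomial Interpolation}\label{sec:interp}

Let $\varphi$ be smooth on $[-1,1]$, and let $r$ be the polynomial of degree less than $k$ that agrees with $\varphi$ at distinct points $z_1,\dots,z_k\in[-1,1]$. The textbook remainder formula says that for each $y\in[-1,1]$ there is $\xi\in[-1,1]$ with
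\begin{equation}\label{eq:remainder}
\varphi(y)-r(y)=\frac{\varphi^{(k)}(\xi)}{k!}\prod_{i=1}^k(y-z_i).
\end{equation}
Indeed, if $y$ is not one of the $z_i$, choose $C$ so that $\varphi(t)-r(t)-C\prod_i(t-z_i)$ also vanishes at $t=y$, and apply Rolle's theorem $k$ times.

The Chebyshev polynomial $T_k$ is defined by $T_k(\cos\theta)=\cos k\theta$. It has degree $k$, a positive leading coefficient, and $k$ distinct zeros in $(-1,1)$. Since $T_k'(\cos\theta)=k\sin k\theta/\sin\theta$ and $\abs{\sin k\theta}\le k\abs{\sin\theta}$,
\begin{equation}\label{eq:endpoint}
\abs{T_k'(y)}\le k^2=T_k'(1)\qquad\text{for } y\in[-1,1].
\end{equation}

The Chebyshev nodes are $y_j=\cos\theta_j$, where $\theta_j=\pi(j+1/2)/(n+1)$ and $0\le j\le n$. They are symmetric about $0$. For functions on the nodes, put
\[
(u,w)=\sum_{j=0}^n u(y_j)\,w(y_j).
\]
For integers $0<\ell\le 2n$ we have $\sum_j\cos\ell\theta_j=\sin(\ell\pi)/(2\sin\ell\theta_0)=0$. By the product formula for cosines, $T_0,\dots,T_n$ are therefore an orthogonal basis for this inner product, with $(T_0,T_0)=n+1$ and $(T_k,T_k)=(n+1)/2$ for $1\le k\le n$. Hence the polynomial of degree at most $n$ that interpolates $\varphi$ at the nodes is
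\begin{equation}\label{eq:coeff}
\sum_{k=0}^n c_kT_k,\qquad c_k=\frac{(\varphi,T_k)}{(T_k,T_k)}.
\end{equation}

\subsection{Log-determinant Approximation}\label{sec:ldas}

Let $h=1/2-\delta$. The coefficients used by $\LDAS$ are those in \eqref{eq:coeff} for $\varphi(y)=\log(1/2+hy)$; see \cite[equations (6) and (7)]{han2017}. In the variable $x=1/2+hy$, they define the polynomial $p_n$ of degree at most $n$ that agrees with $\log x$ at the points $1/2+hy_j$. Given a symmetric $d\times d$ matrix $A$ with spectrum in $[\delta,1-\delta]$, the scheme estimates $\log\det A$ by
\[
\Gamma_A=\frac1m\sum_{t=1}^m\mathbf{v}^{(t)\top}p_n(A)\,\mathbf{v}^{(t)},
\]
where the vectors $\mathbf{v}^{(t)}$ are independent and uniform on $\{-1,+1\}^d$.

\section{Guarantee for Greedy DPP Inference}\label{sec:greedy}

Let $L$ be a positive definite kernel indexed by a finite set $\mathcal Y$. Write $L_X$ for its principal submatrix on $X$, and set $F(X)=\log\det L_X$ with $F(\emptyset)=0$. Algorithm 1 of \cite{han2017} starts from $X=\emptyset$ and partitions $\mathcal Y\setminus X$ at every step. Let $\overline L^{(j)}_X$ be the mean of $L_{X\cup\{i\}}$ over the items $i$ in part $j$, with the new index placed last. The true and the linearized gain of such an item are
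\begin{align*}
\Lambda_i&=F(X\cup\{i\})-F(X),\\
\Delta_i&=\left\langle\big(\overline L^{(j)}_X\big)^{-1},\,L_{X\cup\{i\}}-\overline L^{(j)}_X\right\rangle+\log\det\overline L^{(j)}_X-F(X).
\end{align*}
The algorithm adds an item maximizing $\Delta_i$, unless that item has negative true gain or no item remains, in which case it stops. Let $\varepsilon$ be any upper bound on the errors $\abs{\Lambda_i-\Delta_i}$ during the run. The maximal linearization error used in \cite{han2017} is one such bound.

\begin{theorem}\label{thm:greedy}
If all eigenvalues of $L$ exceed $1$, then every set $X$ reached by the algorithm, including its output, satisfies
\[
\log\det L_X\ge(1-1/e)\max_{Z\subseteq\mathcal Y,\ |Z|=|X|}\log\det L_Z-2|X|\varepsilon.
\]
\end{theorem}

The proof, in Section \ref{sec:pf:greedy}, is independent of the rest of the paper.

\section{Variance under Shared Randomness}\label{sec:sharing}

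\subsection{Key Ideas}

{\bf Reduction to a slope.}
With shared vectors, $\Gamma_A-\Gamma_B$ is a trace estimator for the single matrix $p_n(A)-p_n(B)$. In eigenbases of $A$ and $B$, the entries of this matrix are those of $A-B$ multiplied by difference quotients of $p_n$. So we only need the largest slope of $p_n$.

{\bf Signs of derivatives.}
After a reflection and a change of sign, all derivatives of the logarithm are positive. Formula \eqref{eq:remainder} then gives the sign of every interpolation error. We use it once to locate the largest slope, and once more to compare that slope with the slope of the logarithm.

\subsection{Variance Bound and Its Optimality}

\begin{theorem}\label{thm:sharing}
Let $A,B$ be symmetric $d\times d$ matrices with spectra in $[\delta,1-\delta]$, and let $\Gamma_A,\Gamma_B$ be their $\LDAS$ estimates of any degree $n$, computed from the same $m$ random vectors. Then
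\begin{equation}\label{eq:main}
\Var[\Gamma_A-\Gamma_B]\le\frac{2}{m\delta^2}\norm{A-B}_F^2.
\end{equation}
In particular, with $M=5\log(2/\delta)$ and $\rho=1+\frac{2}{\sqrt{2/\delta-1}-1}$,
\begin{equation}\label{eq:original}
\Var[\Gamma_A-\Gamma_B]\le\frac{32M^2\rho^2(\rho+1)^2}{m(\rho-1)^6(1-2\delta)^2}\norm{A-B}_F^2.
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is Theorem 2 of \cite{han2017}. Both inequalities are proved in Section \ref{sec:pf:sharing}.

No smaller constant in \eqref{eq:main} works for all $n$, even when $d=2$. To see this, let $n\ge1$, let $a<b$ be the two smallest interpolation points of $p_n$, and take
\[
A=\frac12\begin{pmatrix}a+b&b-a\\ b-a&a+b\end{pmatrix},\qquad
B=\frac12\begin{pmatrix}a+b&a-b\\ a-b&a+b\end{pmatrix}.
\]
Both matrices have eigenvalues $a,b$, and $\mathbf v^\top(p_n(A)-p_n(B))\mathbf v=2v_1v_2\log(b/a)$. Thus
\[
\frac{\Var[\Gamma_A-\Gamma_B]}{\norm{A-B}_F^2}=\frac2m\left(\frac{\log b-\log a}{b-a}\right)^2\ge\frac{2}{mb^2},
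\]
and $b\to\delta$ as $n\to\infty$.

\section{Proof of Theorems}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:greedy}}\label{sec:pf:greedy}

We follow the argument of Nemhauser, Wolsey and Fisher \cite{nemhauser}, with additive errors as in \cite{streeter,han2017}. Taking a Schur complement and completing the square gives
\[
e^{\Lambda_i}=\min\left\{\mathbf z^\top L\mathbf z:\ z_i=1,\ \mathbf z\text{ vanishes outside }X\cup\{i\}\right\}.
\]
This minimum exceeds $1$ and cannot increase when $X$ grows. So $F$ is non-negative, monotone and submodular. Moreover, the selected item $i^*$ satisfies
$\Lambda_{i^*}\ge\Delta_{i^*}-\varepsilon\ge\Delta_i-\varepsilon\ge\Lambda_i-2\varepsilon$
for every candidate $i$.

Let $X_t$ be the set after $t$ steps. The claim is trivial for $X_0$, so consider $X_k$ with $k\ge1$ and any $Z$ of size $k$. For $t<k$,
\[
F(Z)\le F(X_t\cup Z)\le F(X_t)+k\big(F(X_{t+1})-F(X_t)+2\varepsilon\big).
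\]
Thus $D_t=F(Z)-F(X_t)$ obeys $D_{t+1}\le(1-1/k)D_t+2\varepsilon$. Iterating gives $D_k\le F(Z)/e+2k\varepsilon$, as required. \qed

\subsection{Proof of Theorem \ref{thm:sharing}}\label{sec:pf:sharing}

We need one statement about matrices and one about scalars. They are proved in the next two subsections.

\begin{lemma}[Kittaneh \cite{kittaneh}]\label{lmm:matrix}
Let $A,B$ be symmetric with spectra in an interval on which a polynomial $p$ satisfies $\abs{p'}\le K$. Then $\norm{p(A)-p(B)}_F\le K\norm{A-B}_F$.
\end{lemma}

\begin{lemma}\label{lmm:slope}
Let $g$ be smooth on $[-1,1]$ with $g^{(k)}\ge0$ for $1\le k\le n+1$, and let $q$ be its interpolant of degree at most $n$ at the Chebyshev nodes. Then $\abs{q'(y)}\le g'(1)$ for all $y\in[-1,1]$.
\end{lemma}

Take $g(y)=-\log(1/2-hy)$. For $k\ge1$ we have $g^{(k)}(y)=(k-1)!\,h^k(1/2-hy)^{-k}>0$, and $g'(1)=h/\delta$. By symmetry of the nodes, the interpolant of $g$ is $q(y)=-p_n(1/2-hy)$. Lemma \ref{lmm:slope} therefore gives $\abs{p_n'}\le1/\delta$ on $[\delta,1-\delta]$.

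Put $H=p_n(A)-p_n(B)$. For a uniform sign vector $\mathbf v$,
\[
\mathbf v^\top H\mathbf v=\mathtt{tr}(H)+2\sum_{i<j}H_{ij}v_iv_j,
\]
and the products $v_iv_j$ with $i<j$ are uncorrelated and have variance $1$. Since $\Gamma_A-\Gamma_B$ is the mean of $m$ independent copies of $\mathbf v^\top H\mathbf v$, Lemma \ref{lmm:matrix} yields
\[
\Var[\Gamma_A-\Gamma_B]=\frac4m\sum_{i<j}H_{ij}^2\le\frac2m\norm{H}_F^2\le\frac{2}{m\delta^2}\norm{A-B}_F^2,
\]
which is \eqref{eq:main}.

To compare the constants, let $s=\sqrt{2/\delta-1}$. Then $(\rho+1)/(\rho-1)=s$ and $4\rho/(\rho-1)^2=s^2-1=(2-2\delta)/\delta$. So the constant in \eqref{eq:original} equals
\[
\frac{2}{m\delta^2}\left(M\cdot s\cdot\frac{2-2\delta}{1-2\delta}\right)^2,
\]
and each of the three factors in parentheses exceeds $1$. \qed

\subsection{Proof of Lemma \ref{lmm:matrix}}

Choose orthonormal eigenbases with $A\mathbf u_i=\lambda_i\mathbf u_i$ and $B\mathbf w_j=\mu_j\mathbf w_j$. By the mean value theorem,
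\begin{align*}
\abs{\mathbf u_i^\top\big(p(A)-p(B)\big)\mathbf w_j}
&=\abs{p(\lambda_i)-p(\mu_j)}\,\abs{\mathbf u_i^\top\mathbf w_j}\\
&\le K\abs{\lambda_i-\mu_j}\,\abs{\mathbf u_i^\top\mathbf w_j}
=K\abs{\mathbf u_i^\top(A-B)\mathbf w_j}.
\end{align*}
Square and sum over $i,j$, using the orthogonal invariance of the Frobenius norm. \qed

\subsection{Proof of Lemma \ref{lmm:slope}}

If $n=0$ then $q'=0$, so assume $n\ge1$ and write $q=\sum_{k=0}^n c_kT_k$ as in \eqref{eq:coeff}.

Fix $1\le k\le n$, and let $r$ be the polynomial of degree less than $k$ that agrees with $g$ at the zeros of $T_k$. For these points the product in \eqref{eq:remainder} is a positive multiple of $T_k$, so $(g-r)T_k\ge0$ on $[-1,1]$. Also $(r,T_k)=0$, because $r$ is a combination of $T_0,\dots,T_{k-1}$. Hence
\[
c_k=\frac{(g-r,T_k)}{(T_k,T_k)}\ge0.
\]
By \eqref{eq:endpoint}, it follows that $\abs{q'(y)}\le\sum_{k=1}^n c_kT_k'(1)=q'(1)$ on $[-1,1]$.

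It remains to show $q'(1)\le g'(1)$. Since $g-q$ vanishes at $n+1$ nodes, Rolle's theorem gives distinct $z_1,\dots,z_n\in(-1,1)$ at which $q'$ agrees with $g'$. As $q'$ has degree less than $n$, formula \eqref{eq:remainder} applies to $\varphi=g'$ at $y=1$:
\[
g'(1)-q'(1)=\frac{g^{(n+1)}(\xi)}{n!}\prod_{i=1}^n(1-z_i)\ge0.
\]
The lemma follows. \qed

\section{Conclusion}

The variance bound of \cite{han2017} follows from one scalar fact: Chebyshev interpolation does not increase the Lipschitz constant of the logarithm. This fact depends only on the signs of the derivatives. After the same reflection and, if needed, change of sign, Lemma \ref{lmm:slope} covers any smooth $f$ whose derivatives of positive order alternate in sign on the interval, such as $\sqrt x$ and $1/x$. For the corresponding estimators of $\mathtt{tr}(f(A))$, inequality \eqref{eq:main} holds with $\max\abs{f'}$ in place of $1/\delta$.

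\end{document}
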